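# Sharp Collapse Times for the REINFORCE Policy-Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained by stochastic policy gradients can reach a near-optimal return and then lose it. Han and Yang (2026) linked this *collapse* to the noise-to-signal ratio (NSR) of REINFORCE, which blows up as a Gaussian policy becomes deterministic. They left open a formal relation between the NSR landscape and instability. We provide one, in the form of sharp laws for the time of collapse.

For smooth finite-horizon problems with nondegenerate gradient noise, SGD with learning rate $\eta$ and batch size $N$ loses a prescribed amount of return after $(V+o(1))N/(\eta^2\log(N/\eta))$ iterations. The constant $V$ is a path integral over the NSR landscape, and it also determines a critical entropy bonus. Adam, with $1-\beta_2$ proportional to $\eta$, obeys a different law. It collapses after $\eta^{-2-\max(\alpha,0)+o(1)}$ iterations, where $\alpha$ is explicit in the second and third moments of the return at the optimum. For linear–quadratic problems we also prove that SGD diverges almost surely, for every constant learning rate, batch size, entropy bonus and initialization.

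## 1 Introduction

Policy-gradient methods learn a controller from sampled trajectories and underlie much of modern reinforcement learning. In continuous control the policy is usually Gaussian, and its standard deviation is learned together with its mean.

Such runs can fail long after they appear to have converged (Hsu et al., 2020; Dohare et al., 2023). Han and Yang (2026) computed the NSR of the REINFORCE estimator (Williams, 1992) and showed that it diverges as the policy covariance vanishes. In their experiments, a larger batch postpones collapse and exact gradients prevent it. Their result on the dynamics is that a scalar recursion with exploding variance leaves any ball with positive probability.

We ask whether collapse must happen, when it happens, and which features of the estimator decide the time.

**Problem setup and REINFORCE estimator.** States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ follow
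$$
s_{t+1}=f(s_t,a_t,\omega_t),\qquad a_t=\mu_\theta(s_t)+\sigma\odot\xi_t,\qquad \xi_t\sim\mathcal N(0,I_m),
$$
for $0\le t<T$. The variables $s_0,\omega_t,\xi_t$ are independent. The learned parameters are $X=(\theta,\ell)\in\mathbb R^{d+m}$, with $\ell=\log\sigma$. Let
$$
R=\sum_t\gamma^t r(s_{t+1},a_t),\qquad J(\theta,\sigma)=\mathbb E R,\qquad J_0(\theta)=J(\theta,0).
$$

Put $\Psi_t=R-b_t$, where the baseline $b_t$ is a function of $(\theta,\sigma)$ and of $(s_0,a_0,\dots,s_t)$. This covers vanilla REINFORCE ($b_t=0$), reward-to-go, and exact value-function baselines. The estimator is $\widehat G_\theta=\sum_iY_i/\sigma_i$ and $\widehat G_{\ell_i}=Z_i$, where
$$
Y_i=\sum_t\Psi_t\,\xi_{t,i}\,\nabla_\theta\mu_{\theta,i}(s_t),\qquad Z_i=\sum_t\Psi_t\,(\xi_{t,i}^2-1).
$$
The stochastic gradient $g_{k+1}$ averages $N$ independent copies of $\widehat G$ at $X_k$. An entropy bonus adds a constant $h\ge0$ to each $\ell$-coordinate of $g_{k+1}$. SGD is the iteration $X_{k+1}=X_k+\eta g_{k+1}$.

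**Collapse time.** Let $\theta^\star$ be a local maximizer of $J_0$, and fix $\Delta>0$. Let $D$ be the connected component of $\{J_0>J_0(\theta^\star)-\Delta\}$ that contains $\theta^\star$. For a run started in $D$, define
$$
\tau=\min\{k:\theta_k\notin D\}.
$$

**Contributions.** With a fixed level of light-tailed noise, SGD stays near an optimum for a time exponential in $1/\eta$ (Azizian et al., 2025). REINFORCE raises its own noise level as it learns, and its lifetime is only polynomial. Our results are:

- (Theorem 1) **Collapse is certain and permanent in linear systems.** Under SGD the cost tends to infinity almost surely, for all constant hyperparameters.
- (Theorem 2 & Proposition 3) **The exact collapse time of SGD.** We find its order, its leading constant in terms of the NSR landscape, and its dependence on the entropy bonus.
- (Theorem 4) **The exact collapse exponent of Adam.** Adam's normalization acts as an implicit entropy bonus, whose sign is set by the third moment of the return.

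**Paper organization.** Section 2 treats linear systems at a fixed learning rate. Section 3 gives the two asymptotic laws for general smooth systems. Related work and all proofs are in the appendix.

## 2 Linear Systems, Linear Feedback

By *LQG* we mean the model of Han and Yang:
$$
s_{t+1}=As_t+Ba_t,\quad \mu_K(s)=Ks,\quad r(s,a)=-s^\top Q_ss-a^\top Q_aa,\quad s_0\sim\mathcal N(0,\Sigma_0),
$$
with $b_t=0$. We assume $Q_s\succeq0$, $Q_a\succ0$, $\Sigma_0\succ0$ and $Q_sA\ne0$. The last condition makes the optimal cost positive.

**Theorem 1 (Almost sure divergence).** *Run SGD on an LQG problem with any $\eta>0$, $N\ge1$, $h\ge0$ and $X_0$. Let $\mathcal C_k=-J(K_k,\sigma_k)$. Almost surely $\mathcal C_k\to\infty$, and $\mathcal C_{k+2}\ge\exp(\sqrt{\mathcal C_k})$ for all large $k$.*

Tabular softmax REINFORCE converges to an optimal policy at every constant learning rate (Robertson et al., 2025). Its Gaussian counterpart diverges at every constant learning rate. The remaining question is how long a good policy survives.

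## 3 Nonlinear Systems, Generic Feedback

**Assumption 1 (Smoothness).** The maps $f,r,\mu,b_t$ are smooth. They and their derivatives grow at most polynomially in the states, actions and noises, locally uniformly in $(\theta,\sigma)\in\mathbb R^{d+m}$. The variables $s_0,\omega_t$ have all moments.

Then $J$ and all moments of $(Y_i,Z_i)_i$ are smooth in $(\theta,\sigma)$, including at $\sigma=0$. Gaussian integration by parts gives $\mathbb E\widehat G=\nabla_XJ$. Since $J$ is even in each $\sigma_i$,
$$
\partial J/\partial\ell_i=-2\sigma_i^2M_i(\theta,\sigma)
$$
for a continuous function $M_i$. Write $M_i^\star=M_i(\theta^\star,0)$.

At $\sigma=0$ the trajectory does not depend on $\xi$. With expectations taken at $\sigma=0$, define
$$
\Gamma_i(\theta)=\sum_t\mathbb E\big[\Psi_t^2\,\nabla_\theta\mu_{\theta,i}(s_t)\nabla_\theta\mu_{\theta,i}(s_t)^\top\big],\qquad \psi_j(\theta)=\sum_t\mathbb E\Psi_t^{\,j}.
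$$
At $\sigma=0$ the variables $Y_i,Z_i$ are centered, and
$$
\mathbb E\,Y_iY_{i'}^\top=\mathbf 1_{i=i'}\Gamma_i,\qquad \mathbb EZ_i^2=2\psi_2,\qquad \mathbb EZ_i^3=8\psi_3. \tag{1}
$$

**Assumption 2 (A single basin).** The set $D$ is bounded, $\theta^\star$ is the only critical point of $J_0$ in $\bar D$, and $M_i(\theta,0)>0$ on $\bar D$ for every $i$.

The last condition says that a little action noise lowers the return.

### 3.1 Collapse Time of SGD

Under exact gradients near $\theta^\star$, the precision $\sigma_i^{-2}$ grows like $4M_i^\star\eta k$. The covariance of $\widehat G_\theta$ therefore grows like $\eta k\,\Gamma(\theta)$, where
$$
\Gamma(\theta)=4\sum_iM_i^\star\,\Gamma_i(\theta).
$$
Thus SGD performs simulated annealing in reverse, at a temperature that rises linearly in time.

Write $\|v\|_\theta^2=v^\top\Gamma(\theta)^{-1}v$ and define
$$
V=\inf\ \frac12\int_0^{t_1}\|\dot\varphi-\nabla J_0(\varphi)\|_\varphi^2\,dt. \tag{2}
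$$
The infimum is over $t_1>0$ and Lipschitz paths in $\bar D$ from $\theta^\star$ to $\partial D$. We call the integral, with its factor $\frac12$, the *action* of the path.

**Theorem 2 (Collapse time of SGD).** *Suppose Assumptions 1 and 2 hold and $\Gamma\succ0$ on $\bar D$. Then $0<V<\infty$.*

*Fix an $X_0$ from which the flow $\dot X=\nabla_XJ$ keeps $\theta$ in $D$ and satisfies $(\theta,\sigma)\to(\theta^\star,0)$. Let $\eta\to0$, with $N$ fixed or bounded by a fixed power of $1/\eta$. Set*
$$
\varepsilon=\frac\eta N,\qquad L=\log\frac1\varepsilon,\qquad k_\eta=\frac{N}{\eta^2L},\qquad h=\chi\varepsilon L,
$$
*where $\chi\ge0$ is fixed. Then, in probability,*
$$
\frac{\tau}{k_\eta}\longrightarrow
\begin{cases}
V,&\chi=0,\\[2pt]
\dfrac1{2\chi}\log\dfrac1{1-2\chi V},&0<2\chi V<1,\\[6pt]
\infty,&2\chi V\ge1 .
\end{cases}
$$

The condition on $X_0$ says that exact gradient ascent succeeds. It holds whenever $\theta_0\in D$ and $\sigma_0$ is small. For $2\chi V<1$, the collapse time is deterministic to leading order, so independent seeds fail at asymptotically the same iteration.

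**Analysis of NSR.** The rate at which the NSR grows, in the most informative direction, is
$$
\mathrm{NSR}_\star(\theta)=\min_{e}\frac{e^\top\Gamma(\theta)e}{(e^\top\nabla J_0(\theta))^2}=\|\nabla J_0(\theta)\|_\theta^{-2}.
$$

**Proposition 3 (NSR landscape and the constant $V$).**

**(i) Path integral.** *Under the hypotheses of Theorem 2,*
$$
V=\inf_{\text{curves }\theta^\star\to\partial D}\int\frac{1-\cos\vartheta}{\sqrt{\mathrm{NSR}_\star}}\,dl .
$$
*Here $dl$ is arc length and $\vartheta$ is the angle between the curve and $\nabla J_0$, both in the metric $\|\cdot\|_\theta$.*

**(ii) Finite barrier.** *In LQG, $M_i>0$ and $\Gamma\succ0$ everywhere. For a given $\theta^\star$, the constant $V$ is bounded uniformly over all $\Delta$ for which Assumption 2 holds.*

A curve that moves against the gradient pays $2/\sqrt{\mathrm{NSR}_\star}$ per unit length. The lifetime is thus set by the cheapest way out of the basin, and a large NSR makes a route cheap. For LQG with $T=1$, every $\Delta$ is admissible. Part (ii) then says that, without a bonus, every fixed loss level is reached within one fixed multiple of $k_\eta$.

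**Example.** Take LQG with $n=m=T=1$, $\Sigma_0=1$ and $h=0$. Let $\mathcal C(K)=-J_0(K)$, with minimum $\mathcal C^\star$, and let $M=Q_sB^2+Q_a$. Then $\Gamma=60M\mathcal C^2$, and
$$
\tau\sim\frac1{30M}\Big(\frac1{\mathcal C^\star}-\frac1{\mathcal C^\star+\Delta}\Big)\frac{N}{\eta^2\log(N/\eta)} .
$$

### 3.2 Collapse Time of Adam

We study Adam (Kingma and Ba, 2015) without bias correction or denominator offset. Coordinatewise,
$$
u_{k+1}=\beta_1u_k+(1-\beta_1)g_{k+1},\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_{k+1}^2,\qquad X_{k+1}=X_k+\eta\frac{u_{k+1}}{\sqrt{v_{k+1}}},
$$
with $u_0=0$ and a fixed $v_0>0$. We take $1-\beta_2=\lambda\eta$. The common setting $\eta=10^{-3}$, $\beta_2=0.999$ has $\lambda=1$.

**Assumption 3 (No idle coordinates).** For each pair $(i,j)$, either $\partial\mu_{\theta,i}/\partial\theta_j\equiv0$, or $\Gamma_i(\theta)_{jj}>0$ on $\bar D$. In the second case write $i\sim j$. Every $i$ and every $j$ occurs in some pair $i\sim j$.

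This holds in LQG.

**Theorem 4 (Collapse exponent of Adam).** *Suppose Assumptions 1–3 hold. Fix $N$, $\beta_1\in[0,1)$, $\lambda>0$, $h_0\ge0$, $v_0$ and $\theta_0\in D$. Let $1-\beta_2=\lambda\eta$ and $h=h_0\eta$, and define*
$$
\alpha(\theta)=h_0\sqrt{\frac N{2\psi_2(\theta)}}-\lambda\sqrt{\frac2N}\,\frac{\psi_3(\theta)}{\psi_2(\theta)^{3/2}} .
$$
*There is $\bar\sigma>0$ such that, for every fixed $\sigma_0\in(0,\bar\sigma]^m$,*
$$
\frac{\log\tau}{\log(1/\eta)}\longrightarrow 2+\max\{\alpha(\theta^\star),0\}\qquad\text{in probability as }\eta\to0 .
$$

**Analysis of the exponent.** The proof shows that the true gradient drives $\sigma$ down only to about $\eta^{1/2}$. Below that level, $\ell$ is a random walk with step size $\eta$ and drift $\alpha\eta^2$. The mean parameters lose their restoring force when this walk reaches $\sigma\approx\eta$.

The drift can be written as
$$
\alpha=\sqrt{\frac N{2\psi_2}}\;\frac{h+h_{\rm Adam}}\eta,\qquad h_{\rm Adam}=-\frac{2(1-\beta_2)\,\psi_3}{N\,\psi_2}.
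$$
So Adam supplies an entropy bonus when $\psi_3<0$ and an entropy penalty when $\psi_3>0$. The cause is the skewness of the score $\xi^2-1$: Adam damps the rare large samples, and these have a preferred sign. The exponent depends on neither $\beta_1$ nor $\Delta$.

**Example.** In the scalar problem above, $\psi_2=3\mathcal C^2$ and $\psi_3=-15\mathcal C^3$. With $h=0$,
$$
\tau=\eta^{-2-5\lambda\sqrt{2/(3N)}+o(1)} .
$$
Adding a large positive constant to the reward leaves every true gradient unchanged, but lowers the exponent to $2$. Increasing $N$ also lowers the exponent, because it weakens the implicit bonus.

## 4 Discussion and Conclusions

The two optimizers turn a large NSR into collapse in different ways. SGD heats up at a deterministic rate and then crosses the cheapest barrier in the NSR landscape. Adam normalizes the growing noise away and fails through an excursion of the log-std.

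**Baselines.** A baseline affects the two laws only through $\Gamma,\psi_2,\psi_3$. Suppose process noise makes $\operatorname{Var}(R\mid s_0)$ positive in a linear system with linear feedback and $\Sigma_0\succ0$. Then $\mathbb E[\Psi_0^2\mid s_0]>0$ for every baseline, so our nondegeneracy conditions hold. Even an exact value function leaves the order of the SGD collapse time unchanged.

**Entropy regularization.** For SGD the critical bonus is
$$
h_c=\frac{\eta\log(N/\eta)}{2NV}.
$$
A fixed fraction of $h_c$ buys only a constant factor in lifetime, while $h_c$ or a fixed larger multiple buys an unbounded factor. For Adam, a bonus of order $\eta$ can already change the exponent.

**Limitations.** Theorems 2 and 4 are asymptotic, and their error terms may decay slowly. They concern the first exit from $D$; permanence is proved only for SGD on LQG. Non-isolated optima, which are typical of overparameterized networks, remain open, as do online critics and PPO.

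## Appendix A. Related Work

**Policy gradient methods.** Fazel et al. (2018) prove global convergence for the linear–quadratic regulator without learning the exploration scale. Montenegro et al. (2024) analyze Gaussian policies with a fixed variance, and note that learning it without constraints breaks their guarantees. Preiss et al. (2019) bound the variance of REINFORCE in linear systems, and Han and Yang (2026) compute it exactly. Grieco et al. (2026) relate a shrinking variance to sharpness and collapse in PPO. We know of no earlier result that determines the collapse time.

**Exit times.** The constant (2) is a quasi-potential in the sense of Freidlin and Wentzell (2012). The geometric form used in Proposition 3(i) is due to Heymann and Vanden-Eijnden (2008). Azizian et al. (2025) obtain exponential time scales for SGD with sub-Gaussian noise, and Wang and Rhee (2025) treat exits caused by heavy-tailed jumps. Neither setting covers a noise level that diverges along the run.

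Balancing a barrier against the logarithm of elapsed time is familiar from simulated annealing (Hajek, 1988). Exponential tilting and smooth subsolutions (e.g., Dupuis and Wang, 2007) are standard tools. The runaway growth in Theorem 1 resembles the explosion of explicit Euler schemes (Hutzenthaler et al., 2011).

**Adam.** The bias of Adam is known (Reddi et al., 2018). Dereich and Jentzen (2024) show that it shifts the limit point by $O(1/N)$ on quadratic problems. Here the bias competes with a vanishing signal, so it changes the lifetime by a power of $\eta$. Decugis et al. (2026) identify an optimizer-induced entropy drift for softmax heads under sign updates. The scaling $1-\beta_2\propto\eta$ appears in Barakat and Bianchi (2021). The shift that removes momentum in Appendix F is standard (e.g., Chen et al., 2019).

## Appendix B. Proof of Theorem 1

Throughout the appendices, $c,C>0$ are constants that may change from line to line. In this appendix only, they may depend on $\eta$ and $N$.

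We use two facts about a polynomial $P$ of degree at most $4$ in a standard Gaussian vector of fixed dimension.

**(a)** If $P\neq0$, then $\mathbb P(|P|\le x\|P\|_{L^2})\le Cx^{1/4}$ for all $x>0$ (Carbery and Wright, 2001).

**(b)** For each $x>0$, the probability $\mathbb P(|P|>x)$ is bounded below uniformly over all $P$ with standard deviation $\operatorname{sd}(P)\ge c$.

To prove (b), let $P'$ be an independent copy of $P$. Then $\mathbb P(|P|>x)\ge\frac12\mathbb P(|P-P'|>2x)$. On the compact set of centered polynomials with unit variance, the function $\mathbb P(|P-P'|>2x/c)$ is positive and lower semicontinuous. It therefore has a positive minimum.

**Step 1: variance bounds.** The first reward alone gives
$$
\mathcal C_k\ge c(1+\|K_k\|_F^2+|\sigma_k|^2).
$$
The return $R$ is a quadratic form in the standard Gaussian vector $(\Sigma_0^{-1/2}s_0,\xi)$, and $\|R\|_{L^2}\ge\mathcal C_k$. The variable $Q=\sum_t\xi_{t,1}s_{t,1}$ is also a quadratic form, and
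$$
\|Q\|_{L^2}^2=\sum_t\mathbb Es_{t,1}^2\ge(\Sigma_0)_{11}.
$$

A product of nonconstant polynomials is nonconstant. Compactness of the unit sphere of quadratic forms therefore gives
$$
\operatorname{sd}(Z_1)\ge c\|R\|_{L^2},\qquad \operatorname{sd}(RQ)\ge c\|R\|_{L^2}\|Q\|_{L^2}.
$$
The $(1,1)$ entry of $\widehat G_K$ is $RQ/\sigma_1$. Hence, given $X_k$,
$$
\operatorname{sd}(\ell_{k+1,1})\ge c\,\mathcal C_k,\qquad \operatorname{sd}\big((K_{k+1})_{11}\big)\ge c\,\mathcal C_k/\sigma_{k,1}\ge c\,e^{|\ell_{k,1}|}. \tag{3}
$$

**Step 2: a large cost grows.** By (a) and (3), $|\ell_{k+1,1}|>2\sqrt{\mathcal C_k}$ except with conditional probability $C\mathcal C_k^{-1/8}$. On that event, $|(K_{k+2})_{11}|>e^{\sqrt{\mathcal C_k}}$ except with conditional probability $Ce^{-\sqrt{\mathcal C_k}/4}$.

So there is a constant $\bar{\mathcal C}$ such that, when $\mathcal C_k\ge\bar{\mathcal C}$,
$$
\mathcal C_{k+2}\ge e^{\sqrt{\mathcal C_k}}\ge2\,\mathcal C_k \tag{4}
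$$
except with conditional probability $C\mathcal C_k^{-1/8}$. Along a run on which (4) keeps holding, these failure probabilities decay geometrically. After enlarging $\bar{\mathcal C}$, inequality (4) holds at all of $k,k+2,\dots$ with conditional probability at least $1/2$.

**Step 3: every state can reach a large cost.** By (b) and (3), from any $X_k$ the value $|(K_{k+2})_{11}|$ exceeds any prescribed constant with probability bounded below. Hence $\mathcal C_{k+2}\ge\bar{\mathcal C}$ with conditional probability at least $c$.

Consider the event that $\mathcal C_k\ge\bar{\mathcal C}$ and (4) hold for all large even $k$. At every even time, its conditional probability is at least $c/2$. By Lévy's zero–one law it has probability one. The same argument applies to odd $k$. ∎

## Appendix C. Martingale Tools

From now on, constants do not depend on $\eta$ or $k$, and $o(1)$ terms are uniform in $k$. We write $\mathbb E_k$ for the expectation given the first $k$ batches, and
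$$
\mathrm dz_k=z_{k+1}-z_k,\qquad \sigma_{\max}=\max_i\sigma_i,\qquad U=J_0(\theta^\star)-J_0 .
$$

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $\eta$. A sequence has *bounded moments* if its conditional moments of each order are bounded uniformly in $k$ and $\eta$, up to the stopping time under consideration.

We only consider times $k\le\eta^{-p}$ with $p$ fixed. For fixed $a>0$, a sequence with bounded moments w.o.p. never exceeds $\eta^{-a}$ in that range. We may therefore *truncate* it, replacing larger values by zero. This changes conditional moments by less than every power of $\eta$, and we absorb the change into the error terms.

**Lemma 5.** *Let $\mathrm dz_k=e_k+\eta\zeta_{k+1}$, where $e_k=\mathbb E_k\mathrm dz_k$ and $\zeta$ has bounded moments. Fix $a,p>0$. W.o.p. the following hold for all $k'<k\le\eta^{-p}$.*

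*(i) $\big|\sum_{r=k'}^{k-1}\zeta_{r+1}\big|\le\eta^{-a}\sqrt{k-k'}$.*

*(ii) Suppose $\mathrm dz=o(1)$ and $\beta\ge\eta^{2-3a}$. If $e_r\le-\beta$ for every $r\in[k',k)$ with $z_r\ge\bar z$, then*
$$
z_k\le\max\{\bar z,\ z_{k'}-\beta(k-k')/2\}+o(1).
$$

*Proof.* By Burkholder's inequality, the sum divided by $\sqrt{k-k'}$ has bounded moments of every order. Markov's inequality and a union bound give (i).

For (ii), note that $\eta^{1-a}\sqrt j\le\beta j/2+\eta^a$ for all $j$. Sum the increments after the last visit below $\bar z$, or from $k'$ if there is no such visit. ∎

## Appendix D. Proof of Theorem 2

Let $y$ solve $y'=1-2\chi y$ with $y(0)=0$. The claimed limit is $\inf\{S:y(S)\ge V\}$. Define the rescaled precisions
$$
x_{k,i}=\frac{\varepsilon L}{4M_i^\star\sigma_{k,i}^2}.
$$
The SGD step is
$$
\mathrm d\theta_k=\eta\nabla_\theta J+\sqrt{\eta/L}\;\zeta_{k+1},\qquad \mathrm d\ell_{k,i}=\eta(h-2\sigma_{k,i}^2M_i)+\sqrt{\eta\varepsilon}\;\zeta'_{k+1,i}. \tag{5}
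$$
Here $\zeta$ and $\zeta_i'$ are $\sqrt N$ times the centered batch means of $\sum_i(4M_i^\star x_{k,i})^{1/2}Y_i$ and of $Z_i$.

While $\theta_k\in D$ and $\sigma_k$ is bounded, $\zeta'$ has bounded moments, uniformly in $N$. The same holds for $\zeta$ if $x_k$ is also bounded. We truncate both with $a=1/10$. Since $L=O(\log(1/\eta))$, this gives $L|\mathrm d\theta_k|=o(1)$. By (1),
$$
\operatorname{Cov}_k(\zeta_{k+1})=4\sum_iM_i^\star x_{k,i}\Gamma_i(\theta_k)+O(\sigma_{\max}). \tag{6}
$$

### D.1 The precision is deterministic to leading order

**Lemma 6.** *Fix $S>0$ and a small $\delta>0$. There is $t_0$ with the following property. Let $k_0=\lceil t_0/\eta\rceil$, and let $\nu$ be the first $k\ge k_0$ at which $\sigma_{\max}>\delta$ or $\max_i|x_{k,i}-y(k/k_\eta)|>\delta$. With probability tending to one,*
$$
\tau>k_0,\qquad |\theta_{k_0}-\theta^\star|\le\delta,\qquad \nu\ge\tau\wedge Sk_\eta .
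$$

*Proof.* **Step 1: $\sigma$ stays small.** On a fixed interval of flow time $\eta k$, Doob's and Gronwall's inequalities show that the iterates converge uniformly in probability to the flow. Choose $t_0$ at which the flow is within $\delta/3$ of $(\theta,\sigma)=(\theta^\star,0)$. This gives the first two claims.

For small $\delta$ we have $M_i\ge c$ on $\bar D\times[0,\delta]^m$. Apply Lemma 5(ii) to $\ell_i$, with $\bar z=\log(\delta/2)$ and $\beta=c\eta$. With probability tending to one, $\sigma_{\max}\le\delta$ on $[k_0,\tau\wedge Sk_\eta]$.

The same argument applies to every smaller $\delta$, and $1/\eta=o(k_\eta)$. So the sum of $\sigma_{\max}$ over this interval is $o(k_\eta)$ in probability.

**Step 2: $\theta$ is usually near $\theta^\star$.** Stop at $\tau\wedge Sk_\eta$, or earlier if $\sigma_{\max}>\delta$ or $\max_ix_{k,i}>S+1$. Between $k_0$ and this time, (5) gives
$$
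\mathbb E_k\,\mathrm dU(\theta_k)\le-\eta|\nabla J_0(\theta_k)|^2+C\eta(\sigma_{\max}+1/L).
$$
Sum over $k$. Since $U$ is bounded near $\bar D$ and $\eta k_\eta\to\infty$, we get $k_\eta^{-1}\mathbb E\sum_k|\nabla J_0(\theta_k)|^2\to0$. The only critical point is $\theta^\star$. Together with Step 1 and continuity, this yields
$$
k_\eta^{-1}\sum_k|M_i(\theta_k,\sigma_k)-M_i^\star|\to0\quad\text{in probability}.
$$

**Step 3: $x$ follows $y$.** We have $x_{k+1,i}=x_{k,i}e^{-2\mathrm d\ell_{k,i}}$ and $1/k_\eta=\eta\varepsilon L$. Therefore
$$
\mathrm dx_{k,i}=\frac{M_i/M_i^\star-2\chi x_{k,i}}{k_\eta}-2x_{k,i}\sqrt{\eta\varepsilon}\,\zeta'_{k+1,i}+O\big(x_{k,i}(\mathrm d\ell_{k,i})^2\big).
$$
The martingale terms have total variance $O(\eta\varepsilon k_\eta)=O(1/L)$. The remainder has conditional absolute mean $O(\eta\varepsilon+\eta^2\varepsilon L)=o(1/k_\eta)$. Also $x_{k_0}\to0$.

Gronwall's inequality now gives $\sup_k|x_{k,i}-y(k/k_\eta)|\to0$ in probability. Since $y\le S$ on $[0,S]$, the extra stopping rule is not triggered. ∎

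For $k_0\le k<\tau\wedge\nu\wedge Sk_\eta$, equations (5) and (6) give
$$
\mathbb E_k\mathrm d\theta_k=\eta\big(\nabla J_0(\theta_k)+O(\delta)\big),\qquad \operatorname{Cov}_k(\zeta_{k+1})=y(k/k_\eta)\Gamma(\theta_k)+O(\delta), \tag{7}
$$
with implied constants independent of $\delta$.

### D.2 A strict subsolution

Let $H(\theta,q)=q\cdot\nabla J_0(\theta)+\frac12q^\top\Gamma(\theta)q$. This is the Legendre transform of $v\mapsto\frac12\|v-\nabla J_0(\theta)\|_\theta^2$.

Choose a bounded connected open set $D'\supset\bar D$ with $\Gamma\succ0$ on its closure. For small $c_1>0$,
$$
H(\theta,c_1\nabla U)\le-\tfrac12c_1|\nabla J_0|^2\quad\text{on }D'. \tag{8}
$$
By Legendre duality, the action of a path is at least the increase of $c_1U$ along it. So $V\ge c_1\Delta>0$. A straight segment shows $V<\infty$.

**Lemma 7.** *For every $\delta_1>0$ there are $\rho,c_2>0$ and a smooth function $W$ near $\bar D$ such that:*

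- *$W\ge V-\delta_1$ on $\partial D$;*
- *$W\le\delta_1$ on the ball $B_\rho$ of radius $\rho$ around $\theta^\star$;*
- *$H(\theta,\nabla W)\le-c_2$ on $\bar D\setminus B_\rho$.*

*Proof.* Let $\mathcal V(\theta)$ be the infimum of the action over paths in $D'$ from $\theta^\star$ to $\theta$. Then $\mathcal V(\theta^\star)=0$. Stopping a path at its first visit to $\partial D$ shows $\mathcal V\ge V$ on $\partial D$.

Appending a short segment shows that $\mathcal V$ is locally Lipschitz. It also shows that $\nabla\mathcal V\cdot v\le\frac12\|v-\nabla J_0\|_\theta^2$ for all $v$, wherever $\mathcal V$ is differentiable. Thus $H(\theta,\nabla\mathcal V)\le0$ almost everywhere.

Put $W^0=(1-c_3)\mathcal V+c_3c_1U$, with $c_3\in(0,1)$ and $c_3V\le\delta_1/2$. By convexity of $H$ in $q$ and by (8),
$$
H(\theta,\nabla W^0)\le-\tfrac12c_1c_3|\nabla J_0|^2\quad\text{almost everywhere}.
$$
Choose $\rho$ so that $W^0\le\delta_1/2$ on $B_\rho$, and let $W$ be a mollification of $W^0$. By Jensen's inequality and the uniform continuity of $H$ on compact sets, the last display holds for $W$ up to an error that vanishes with the mollification radius. Since $|\nabla J_0|$ is bounded below on $\bar D\setminus B_\rho$, a small radius gives all three properties. ∎

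### D.3 Collapse does not occur early

Fix $S>0$ with $y_1:=y(S)<V$. Choose $\delta_1$ with $V-3\delta_1>y_1$, and take $W$ from Lemma 7. Set $\Phi_k=\exp(LW(\theta_k)/y_1)$.

In the range of (7) we have $L|\mathrm d\theta_k|=o(1)$ and $\mathbb E_k|\mathrm d\theta_k|^2=O(\eta/L)$. A second-order Taylor expansion, with $y(k/k_\eta)\le y_1$, gives
$$
\mathbb E_k\,\mathrm d\Phi_k\le\frac{\eta L}{y_1}\,\Phi_k\,\big(H(\theta_k,\nabla W)+C\delta+o(1)\big).
$$

Take $\delta\le\rho$ with $C\delta<c_2/2$. The right side is negative outside $B_\rho$. Inside $B_\rho$ it is at most $C\eta L\varepsilon^{-\delta_1/y_1}$.

Condition on $\tau>k_0$ and $\theta_{k_0}\in B_\rho$, and stop at $\tau\wedge\nu\wedge Sk_\eta$. Since $\eta Lk_\eta=1/\varepsilon$, the stopped value of $\Phi$ has mean at most $C\varepsilon^{-1-\delta_1/y_1}$.

If the stop occurs at $\tau$, then $\theta_\tau$ is within $o(1)$ of $\partial D$, so $W(\theta_\tau)\ge V-2\delta_1$. By Markov's inequality this has probability at most
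$$
C\varepsilon^{(V-3\delta_1)/y_1-1}\to0 .
$$
With Lemma 6, we conclude that $\mathbb P(\tau\le Sk_\eta)\to0$.

### D.4 Collapse occurs on time

Fix $S_1$ with $y_1:=y(S_1)>V$, and use Lemma 6 with $S=S_1+1$.

**Step 1: a control.** Extend a nearly optimal path in (2) a short distance along $\nabla U$, and smooth it. This gives a $C^1$ path $\varphi:[0,t_1]\to D'$ from $\theta^\star$ to a point outside $\bar D$, with action $I<y_1$. Put
$$
q(t)=y_1^{-1}\Gamma(\varphi)^{-1}(\dot\varphi-\nabla J_0(\varphi))\ \text{ on }[0,t_1],\qquad q(t)=0\ \text{ for }t<0 .
$$
Then $\varphi$ solves
$$
\dot\theta=\nabla J_0(\theta)+y_1\Gamma(\theta)q(t). \tag{9}
$$

Fix a small $\rho<\frac13\operatorname{dist}(\varphi(t_1),\bar D)$. The gradient flow of $J_0$ converges to $\theta^\star$ uniformly on $\bar D$. So for large $t_2$, every solution of (9) started in $\bar D$ at time $-t_2$ stays within $\rho$ of $\varphi$ on $[0,t_1]$. We choose $\delta$ small after $\rho$ and $t_2$.

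**Step 2: a change of measure.** Split $[S_1k_\eta,(S_1+\delta)k_\eta]$ into blocks of $\lceil(t_1+t_2)/\eta\rceil$ steps. There are at least $c/(\varepsilon L)$ blocks.

Condition on the start of a block that begins before $\tau\wedge\nu$. Identify the block with $[-t_2,t_1]$, and let $q_k$ be the corresponding values of $q$. Define a measure $\mathbb Q$ by multiplying the law of each step before $\tau\wedge\nu$ by
$$
\exp\big(\sqrt{\eta L}\,q_k\cdot\zeta_{k+1}-\Lambda_k\big),
$$
where $\Lambda_k$ is the normalizing constant.

Write $\Omega_k=\operatorname{Cov}_k(\zeta_{k+1})$. By (7), $\Omega_k=y_1\Gamma(\theta_k)+O(\delta)$. Because $\sqrt{\eta L}\,|\zeta|=o(1)$, Taylor expansion gives
$$
\Lambda_k=\tfrac12\eta L\,(q_k^\top\Omega_kq_k+o(1)),\qquad \mathbb E^{\mathbb Q}_k\zeta_{k+1}=\sqrt{\eta L}\,(\Omega_kq_k+o(1)),\qquad \mathbb E_k^{\mathbb Q}|\zeta_{k+1}|^2\le C .
$$

Under $\mathbb Q$, the iterates therefore follow the Euler scheme for (9). The error in the vector field is $O(\delta)+o(1)$, and the martingale part has total variance $O(1/L)$. By Gronwall's inequality, with $\mathbb Q$-probability tending to one, they stay within $2\rho$ of $\varphi$ on $[0,t_1]$ until $\tau\wedge\nu$. On this event, $\tau\wedge\nu$ occurs within the block.

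**Step 3: the cost of the change.** Under $\mathbb Q$, the log-density $\log(d\mathbb Q/d\mathbb P)$ equals $\frac12\eta L\sum_k(q_k^\top\Omega_kq_k+o(1))$ plus a martingale of variance $O(L)$. With $\mathbb Q$-probability tending to one, it is therefore at most
$$
L\big(I/y_1+C(\rho+\delta)\big),
$$
where $C$ does not depend on $\rho$, $t_2$ or $\delta$. For small $\rho$ and $\delta$ this is at most $(1-c')L$, with $c'>0$.

Each block thus contains $\tau\wedge\nu$ with conditional $\mathbb P$-probability at least $\frac12\varepsilon^{1-c'}$. All blocks fail with probability at most $\exp(-c\,\varepsilon^{-c'}/L)\to0$. By Lemma 6,
$$
\mathbb P\big(\tau\le(S_1+\delta)k_\eta\big)\to1 .
$$

The function $y$ is continuous and strictly increasing, with supremum $1/(2\chi)$. So Sections D.3 and D.4 prove the theorem. ∎

## Appendix E. Proof of Proposition 3

**(i)** Let $b=\nabla J_0(\varphi)$. In the metric $\|\cdot\|_\varphi$,
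$$
\tfrac12\|\dot\varphi-b\|^2=\|\dot\varphi\|\,\|b\|(1-\cos\vartheta)+\tfrac12(\|\dot\varphi\|-\|b\|)^2 .
$$
The integral of the first term is the stated path integral, and it does not depend on the parameterization. Traverse the curve at speed $\max(\|b\|,\kappa)$. The integral of the second term is then at most $\kappa/2$ times the length. Let $\kappa\to0$.

**(ii)** The gradient formula of Han and Yang (2026, Theorem 6) is $\nabla_\ell J=-2\operatorname{diag}(\Sigma M(K))$, with $\Sigma=\operatorname{diag}(\sigma^2)$ and $M(K)\succeq Q_a$. Hence $M_i\ge(Q_a)_{ii}>0$.

The matrix $\Gamma$ is block diagonal over the rows of $K$, with blocks $4M_i^\star\,\mathbb E[R^2\sum_ts_ts_t^\top]$. Compactness, as in Appendix B, gives
$$
\mathbb E[R^2(e^\top s_0)^2]\ge c\,\mathbb ER^2\ge cJ_0^2
$$
for unit vectors $e$. So $\Gamma\succeq cJ_0^2I\succ0$.

The function $J_0$ is a polynomial of some degree $p\ge2$, and $|J_0|\ge c$. Choose a ray from $\theta^\star$ in a direction where the top-degree part of $J_0$ is nonzero. At distance $x$ along the ray,
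$$
|J_0|\ge c(1+x)^p,\qquad |\nabla J_0|\le C(1+x)^{p-1}.
$$
Part (i) now gives $V\le C\int_0^\infty(1+x)^{-p-1}dx$, for every admissible $\Delta$. ∎

## Appendix F. Proof of Theorem 4

Fix a small $\delta\in(0,1/10)$ and put
$$
a=\delta/10,\quad \alpha_+=\max\{\alpha(\theta^\star),0\},\quad p=3+\alpha_+,\quad \Lambda=\log(1/\eta),\quad k_1=\lceil\eta^{-2+\delta/2}\rceil .
$$
Our requirements on $\bar\sigma$ will not depend on $\delta$.

Give each coordinate a scale $w$. For a log-std coordinate, $w=1$. For $\theta_j$, $w=\sum_{i\sim j}\sigma_i^{-1}$. In the second case, $g/w$ is a convex combination of the batch means of $(Y_i)_j$ over $i\sim j$, and the weights have bounded derivatives in $\ell$.

By (1) and Assumptions 2 and 3, the following hold for $\theta$ near $\bar D$ and $\sigma_{\max}\le3\bar\sigma$, when $\bar\sigma$ is small:

- $M_i\ge c$;
- $g/w$ has bounded moments;
- $q(X):=\mathbb E(g/w)^2$ lies in $[c,C]$ and has bounded gradient in $X$.

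These constants remain valid when $\bar\sigma$ is decreased. We truncate $g/w$ at $\eta^{-a}$.

We work up to a stopping time $\bar\tau$. It is the first of $\tau$, $\eta^{-p}$, the first time $\sigma_{\max}>2\bar\sigma$, and the first failure of an estimate already proved w.o.p. Each such estimate involves only the past. Lemma 8(ii) will show that $\bar\tau=\tau\wedge\eta^{-p}$ w.o.p.

### F.1 Reduction to a random walk

Let $\beta'=\beta_1/(1-\beta_1)$, and define coordinatewise
$$
\hat g=\frac{g_{k+1}}{\sqrt{v_k}},\qquad \hat u=\frac{u_k}{\sqrt{v_k}},\qquad \tilde X_k=X_k+\eta\beta'\hat u .
$$
The Adam recursion gives the exact identity
$$
\mathrm d\tilde X_k=\eta\hat g+\eta(\hat g+\beta'\hat u)\Big[\big(1+\lambda\eta(\hat g^2-1)\big)^{-1/2}-1\Big].
$$

Suppose a coordinate satisfies
$$
cw_k^2\le v_k\le Cw_k^2,\qquad |u_k|\le C\eta^{-a}w_k. \tag{10}
$$
Then in that coordinate $\tilde X_k-X_k=O(\eta^{1-a})$, and
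$$
\mathrm d\tilde X_k=\eta\hat g-\tfrac12\lambda\eta^2(\hat g+\beta'\hat u)(\hat g^2-1)+O(\eta^{3-5a}). \tag{11}
$$
In particular, the steps are $o(1)$, $\mathrm d\tilde X_k/\eta$ has bounded moments, and
$$
\mathbb E_k\mathrm d\tilde X_k=\eta\,\mathbb E_k\hat g+O(\eta^{2-a}). \tag{12}
$$

**Lemma 8.** *W.o.p. the following hold up to $\bar\tau$.*

*(i) Every coordinate satisfies (10).*

*(ii) $\sigma_{\max}\le(1+o(1))\bar\sigma$. For $k\ge\eta^{-2+\delta}$, also $\sigma_{\max}\le2\eta^{1/2-\delta}$.*

*(iii) For $k\ge k_1$, every coordinate satisfies $\mathbb E_k\hat g^2=1+O(\eta^{1/3})$.*

*Proof.* **(i)** Apply Lemma 5(i) to $(g_{r+1}/w_r)^2-q(X_r)$. It shows that the sum of $(g/w)^2$ over any $\lceil1/\eta\rceil$ consecutive steps lies in $[c/\eta,C/\eta]$. The upper bound also holds for shorter blocks. After summation by parts, it also gives
$$
\lambda\eta\sum_{r<k}\beta_2^{k-1-r}\Big[(g_{r+1}/w_r)^2-q(X_r)\Big]=O(\eta^{1/2-a}). \tag{13}
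$$
For the log-std coordinates $w=1$, so (13) and the truncation give (10).

For these coordinates, (12) bounds the absolute drift by $C\eta\bar\sigma^2+o(\eta)$. For small $\bar\sigma$, Lemma 5(i) then yields
$$
|\ell_k-\ell_r|_\infty\le1+\lambda\eta(k-r)/4\qquad(r\le k).
$$
Consequently $(w_r/w_k)^{\pm2}\le e^{2+\lambda\eta(k-r)/2}$ in every coordinate. Now
$$
\frac{v_k}{w_k^2}=\frac{\beta_2^kv_0}{w_k^2}+\lambda\eta\sum_{r<k}\beta_2^{k-1-r}\Big(\frac{w_r}{w_k}\Big)^2\Big(\frac{g_{r+1}}{w_r}\Big)^2. \tag{14}
$$

The factors $\beta_2^{k-1-r}(w_r/w_k)^2$ are at most $Ce^{-\lambda\eta(k-r)/2}$. Summing over blocks gives the upper bound on $v_k$. The last full block gives the lower bound. If $k<\lceil1/\eta\rceil$, the $v_0$ term gives it instead. Finally,
$$
|u_k|\le\eta^{-a}\sum_{r<k}\beta_1^{k-1-r}w_r\le C\eta^{-a}w_k .
$$

**(ii)** When $\tilde\ell_i\ge\log\eta^{1/2-\delta}$, equation (12) gives it a drift of at most $-c\eta^{2-2\delta}$. Apply Lemma 5(ii).

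**(iii)** For $k\ge\eta^{-2+\delta}$, parts (i) and (ii) give $|\mathbb E_k\hat g|\le C\eta^{1/2-\delta}$ in every coordinate. By (12) and Lemma 5(i), $X$ then moves by $O(\eta^{1/3})$ during any $\eta^{-1-a}$ steps.

For $k\ge k_1$, consider the terms of (13) and (14) from the last $\eta^{-1-a}$ steps. They satisfy
$$
w_r/w_k=1+O(\eta^{1/3}),\qquad q(X_r)=q(X_k)+O(\eta^{1/3}).
$$
Older terms contribute less than every power of $\eta$. Hence $v_k/w_k^2=q(X_k)+O(\eta^{1/3})$. ∎

Define the *depth*
$$
z_{k,i}=-\tilde\ell_{k,i}-\Lambda/2,
$$
so that $\sigma_i^2/\eta=e^{-2z_i}(1+o(1))$. For $k\ge k_1$, Lemma 8(ii) gives $z_i\ge-\delta\Lambda-1$.

By Lemma 8(iii), the momentum term in (11) has mean $o(\eta^2)$. Also $\mathbb E_k\hat g=o(1)$. For a log-std coordinate, (1) gives
$$
\mathbb E_kg^2=2\psi_2/N+o(1),\qquad \mathbb E_kg^3=8\psi_3/N^2+o(1).
$$
Substituting these in (11), we obtain for $k_1\le k<\bar\tau$
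$$
\mathbb E_k\mathrm dz_{k,i}=\eta^2\big(-\alpha(\theta_k)+c_{k,i}e^{-2z_{k,i}}+o(1)\big),\qquad c\le c_{k,i}\le C, \tag{15}
$$
$$
|\mathbb E_k\mathrm d\tilde\theta_{k,j}|\le C(\eta\sigma_{k,i}+\eta^2)\quad\text{whenever }i\sim j. \tag{16}
$$

In every coordinate, $\mathbb E_k(\mathrm d\tilde X_k)^2=\eta^2(1+o(1))$. So for each fixed $\kappa>0$, Taylor expansion gives
$$
\mathbb E_k\,\mathrm d\,e^{2\kappa z_{k,i}}=2\kappa\eta^2e^{2\kappa z_{k,i}}\big(\kappa-\alpha(\theta_k)+c_{k,i}e^{-2z_{k,i}}+o(1)\big). \tag{17}
$$

### F.2 The mean parameters are confined at moderate depth

Call a time *safe* if $\max_iz_i\le(1/2-\delta)\Lambda$.

**Lemma 9.** *Fix $\rho>0$. W.o.p. the following hold for $k\le\bar\tau$.*

*(i) If all times before $k$ are safe, then $\theta_k\in D$.*

*(ii) If $k\ge k_1$ and all times in $[k-k_1,k)$ are safe, then $|\theta_k-\theta^\star|\le\rho$.*

*Proof.* Let $F(X)=J_0(\theta^\star)-J(\theta,e^\ell)=U(\theta)+O(\sigma_{\max})$. Its first two derivatives are bounded in the region considered.

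At a safe time, $\sqrt{v}\le C\eta^{-1+\delta}$ in every coordinate. Since $h=O(\eta)$, equation (12) gives
$$
\mathbb E_k\,\mathrm dF(\tilde X_k)=-\eta\sum_{j=1}^{d+m}\frac{(\partial_jF(X_k))^2}{\sqrt{v_{k,j}}}+O(\eta^{2-a})\le-c\eta^{2-\delta}|\nabla_\theta J|^2+O(\eta^{2-a}).
$$

For (i), fix $\Delta'\in(U(\theta_0),\Delta)$. For small $\bar\sigma$, three things hold:

- $F(X_0)<\Delta'$;
- $|\nabla_\theta J|\ge c$ wherever $F\ge\Delta'-o(1)$;
- $F\le\Delta'+o(1)$ keeps $U$ a fixed amount below $\Delta$.

Apply Lemma 5(ii) with $\bar z=\Delta'$ and $\beta=c\eta^{2-\delta}$. Since the steps are $o(1)$, the iterates cannot cross $\partial D$.

For (ii), we have $\sigma_{\max}=o(1)$ on $[k-k_1/2,k]$. So the same drift bound holds above any fixed level $\bar z>0$. As $\beta k_1\to\infty$, Lemma 5(ii) gives $U(\theta_k)\le\bar z+o(1)$. Take $\bar z$ small. ∎

### F.3 Lower bound

Let $\nu$ be the first unsafe time. By Lemma 9(i), w.o.p. collapse does not occur before $\nu\wedge\eta^{-p}$.

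For all $k<\bar\tau$, equation (12) gives
$$
\mathbb E_k\,\mathrm d\,e^{2z_{k,i}}\le C\eta^2+C\eta^{2-a}e^{2z_{k,i}} .
$$
Here $e^{2z_{0,i}}=O(\eta)$ and $k_1\eta^{2-a}\to0$. Stop when $z_i$ first exceeds $0$, and apply Gronwall's and Markov's inequalities. With probability tending to one, $z_{k,i}\le0$ for all $i$ and all $k\le k_1$. In particular $\tau>k_1$. Letting $\delta\to0$ gives the lower bound when $\alpha_+=0$.

Now suppose $\alpha_+>0$, and fix $\kappa\in(0,\alpha_+)$. By Lemma 9(ii) with small $\rho$, we have $\alpha(\theta_k)\ge(\kappa+\alpha_+)/2$ for $k_1\le k<\nu\wedge\bar\tau$. The bracket in (17) is then negative unless $z_i\le C$. Since $e^{-2z_i}\le C\eta^{-2\delta}$, the right side of (17) is always at most $C\eta^{2-2\delta}$.

At time $\nu$, some $e^{2\kappa z_i}$ exceeds $\eta^{-\kappa(1-2\delta)}$. Optional stopping from time $k_1$ yields
$$
\mathbb P(\nu\le k\wedge\bar\tau)\le o(1)+C\eta^{\kappa(1-2\delta)}(1+\eta^{2-2\delta}k).
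$$
This tends to zero for $k=\eta^{-2-\kappa(1-2\delta)+3\delta}$. Let $\delta\to0$ and $\kappa\uparrow\alpha_+$.

### F.4 Upper bound

From time $k_1$ onward, run successive rounds of three phases. A round *succeeds* if $\bar\tau$ occurs during it. All bounds below are conditional on the start of the phase and uniform over its past.

**Phase 1: wait for an unsafe time.** Put $\kappa=\alpha_++\delta$. After $k_1$ safe steps, Lemma 9(ii) gives $\alpha(\theta_k)\le\alpha_++\delta/2$ for the rest of the phase.

By (17) and $z_1\ge-\delta\Lambda-1$, the process $e^{2\kappa z_1}$ then has drift at least $c\eta^{2+2\kappa\delta}$. It is at most $\eta^{-\kappa}$ until the phase ends. So the expected length of the phase is at most
$$
k_1+C\eta^{-2-\kappa(1+2\delta)}.
$$

**Phase 2: push one standard deviation below $\eta$.** Let $z^-=(1/2-\delta)\Lambda$, and pick $i$ with $z_i>z^-$. Wait until $z_i$ lies outside $(z^--1,\ \Lambda/2+C_2)$, where the constant $C_2$ is chosen in Phase 3. An exit at the lower end finishes the round.

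Let $\kappa_0=1+\max_{\bar D}|\alpha|$. By (17), $e^{2\kappa_0z_i}$ has drift at least $c\eta^2e^{2\kappa_0z_i}$, wherever $\theta_k$ lies in $D$. Optional stopping gives two bounds. The expected length of the phase is at most $C\eta^{-2-2\kappa_0\delta}$. The probability of exiting at the upper end or reaching $\bar\tau$ is at least
$$
\frac{e^{2\kappa_0z^-}-e^{2\kappa_0(z^--1)}}{e^{2\kappa_0(\Lambda/2+C_2+1)}}=c\,\eta^{2\kappa_0\delta}.
$$

**Phase 3: diffuse out of $D$.** Pick $j$ with $i\sim j$. While $z_i\ge\Lambda/2$, we have $\sigma_i\le2\eta$. By (16), the increments of $\tilde\theta_j$ then have mean $O(\eta^2)$ and second moment $\eta^2(1+o(1))$.

So for a large constant $\kappa'$, the bounded process $e^{\kappa'\tilde\theta_j}$ has drift at least $c\eta^2$. The expected time until $\bar\tau$ occurs or $z_i<\Lambda/2$ is therefore at most $C_1\eta^{-2}$, where $C_1$ does not depend on $C_2$.

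Let the phase last $\lceil4C_1\eta^{-2}\rceil$ steps. By Markov's inequality, one of those two events occurs with probability at least $3/4$.

By (15), over these steps $z_i$ has total drift at least $-C$ and martingale variance at most $C$. By Doob's inequality, we can choose $C_2$ so that $z_i$ drops by $C_2$ with probability at most $1/4$. The phase then reaches $\bar\tau$ with probability at least $1/2$.

**Conclusion.** Each round succeeds with probability at least $c\eta^{2\kappa_0\delta}$. Summing the expected lengths of the rounds gives
$$
\mathbb E\bar\tau\le k_1+C\eta^{-2\kappa_0\delta}\big(\eta^{-2-\kappa(1+2\delta)}+\eta^{-2-2\kappa_0\delta}\big)\le C\eta^{-2-\alpha_+-C_3\delta},
$$
where $C_3$ does not depend on $\delta$.

By Markov's inequality, $\bar\tau\le\eta^{-2-\alpha_+-(C_3+1)\delta}$ with probability tending to one. For small $\delta$ this bound is below $\eta^{-p}$, so it also bounds $\tau$. Letting $\delta\to0$ and combining with Section F.3 proves the theorem. ∎
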